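\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\rank}{\operatorname{rank}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\title{A theory of superposition for dependent features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many neurons are needed for $\ReLU(W^\top Wx+b)$ to recover the support of $x\in\{0,1\}^n$ when that support ranges over an arbitrary downward-closed family. Split the features into groups, charge each group the square of the largest number of its members that can be active together, and let $\tau$ be the least total charge. We prove that $O(\tau\log n)$ neurons always suffice. If one stray feature must be tolerated, then $\Omega(\tau/\log^2 n)$ neurons are necessary, even with untied weights. Thus, orthogonal sums of incoherent frames are nearly optimal for every such task, whereas an equiangular tight frame can be quadratically wasteful. Without stray features, a dictionary can exploit negative interference, and we determine by how much: up to logarithms, the width can fall to $\tau^{3/4}$ and no further. The extremal dictionaries come from generalized quadrangles. Our method also determines, up to logarithms in the dimension, the Gelfand widths in $\ell_\infty^n$ of every unconditional convex body.
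\end{abstract}

\section{Introduction}

Which concepts can share a neuron?
A sentence may be about a dog and be written in French, but it is unlikely to be written in both French and Finnish.
A network that stores \textit{French} and \textit{Finnish} in overlapping directions therefore risks very little, while one that does the same with \textit{French} and \textit{dog} will sometimes confuse them.
This suggests that the required number of neurons depends on which features occur together, and not only on how many.
In this paper, we identify that dependence.

\subsection{Superposition and co-occurrence}

In the toy model of superposition from~\cite{Elhage}, a vector $x\in\bR^n$ of features is stored in $d<n$ neurons as $Wx$ and is read out as $\ReLU(W^\top Wx+b)$.
Ivanitskiy, Jasper, King, and Mixon~\cite{IJKM} ask when this readout has the same support as a binary input $x$.
For the task of recovering every input with at most $k$ active features, they give an exact criterion on the Gram matrix, and they evaluate it for equiangular tight frames.
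The resulting width is quadratic in $k$.
A lower bound of Garg, Kleinberg, and Peng~\cite{GKP} shows that quadratic growth is unavoidable when $n$ is large.

Structure can change this conclusion.
Suppose an object has $k$ attributes (color, shape, and so on), each of which takes at most one of many values.
If each attribute receives its own subspace, then only one feature is ever active in a subspace, and the width is nearly linear in $k$.

For a less obvious illustration, let the features be the edges of the complete graph on $m$ vertices.
In one task, the active edges always form a matching, and in another, they always form a forest.
Both tasks have $\binom m2$ features, sparsity $\Theta(m)$, and $e^{\Theta(m\log m)}$ possible inputs.
Our results show that the first takes $O(m\log m)$ neurons, while the second takes $\Omega(m^2/\log m)$, so that it admits almost no superposition.

\subsection{Frames and partitions}

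The \emph{coherence} of a collection of unit vectors is the largest absolute inner product between two of them.
For $n\geq d$ vectors in $\bR^d$, it is at least $\sqrt{(n-d)/(d(n-1))}$~\cite{Welch}, and the \emph{equiangular tight frames} (ETFs) are the collections that attain this bound.
A \emph{tegum product} of dictionaries places them in mutually orthogonal subspaces, so that $W$ is block diagonal.

Tegum products give a simple way to use structure.
For a set $A$ of features, let $r(A)$ be the largest number of members of $A$ that can be active at once.
A dictionary for $A$ alone needs coherence about $1/r(A)$, which costs about $r(A)^2$ dimensions.
Optimizing over partitions $\mathcal P$ of the features leads to
\begin{equation}\label{eq:tau}
\tau:=\min_{\mathcal P}\sum_{A\in\mathcal P}r(A)^2.
\end{equation}
Singletons correspond to one neuron per feature and cost $n$.
A single group corresponds to one incoherent frame and costs $k^2$.

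Our main result is a converse: although a dictionary need not have any block structure, it can rarely do much better than the best partition.
The reason is that the readout of one feature must withstand interference from every input.
If it responds with strength at least $t$ to each member of a set $A$, then $r(A)$ is at most about $1/t$.
Meanwhile, the Welch bound forces some such set to contain about a $1/(dt^2)$ fraction of the features.
Removing these sets one at a time produces a partition whose cost is about $d$.

This argument has one gap, namely, that ReLU ignores negative interference with an inactive feature.
The gap matters only if activating a single feature can exclude most of an otherwise admissible input.
In that case, a polynomial saving is possible, and we find its exact exponent.

\subsection{Outline}

Section~\ref{sec:model} describes the model and reviews earlier work.
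Section~\ref{sec:main} collects the key lemmas and states our theorems.
The main one is Theorem~\ref{thm:main}, which bounds the optimal width for every family of supports in terms of $\tau$; it is proved in Section~\ref{sec:pfmain}.
In Section~\ref{sec:pfsharp}, we prove Theorem~\ref{thm:sharp}, which shows that the lower bounds are sharp and that tying the weights can have a polynomial cost.
The last two sections give applications.
Theorem~\ref{thm:count} says that a typical family with $N$ maximal supports takes about $\min\{n,k^2,k\log N\}$ neurons.
Theorem~\ref{thm:widths} treats real-valued, compressible inputs and arbitrary decoders.

Throughout, $n\geq2$, logarithms are natural unless marked otherwise, and $c,C$ denote positive absolute constants that may change from line to line.

\section{Models of Dependent Features}\label{sec:model}

\subsection{The usual approach: Sparsity alone}

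Two input models are studied in~\cite{IJKM}.
In the random support model, features are independent, and about $k\log n$ neurons suffice.
In the worst-case support model, every set of at most $k$ features is allowed, and about $k^2$ neurons are used.
Neither model distinguishes one set of $k$ features from another.

If active features can fail to appear independently of each other, then dependence affects the first model by at most a logarithm.
Indeed, draw a $k$-set from any distribution, and let $x$ indicate a uniformly random subset of it.
By Hoeffding's inequality, a normalized random sign matrix with $O(k\log(n/\varepsilon))$ rows recovers the support with probability $1-\varepsilon$.
Conversely, $k$ affine hyperplanes cut $\bR^d$ into at most $\sum_{j\leq d}\binom kj$ cells, so a success probability above $\frac12$ forces $d\geq k/2$.
We therefore concentrate on the worst case, where the answer ranges from $k$ to $k^2$.

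\subsection{Our approach: Families of supports}

A \emph{family} is a collection $\cF$ of subsets of $[n]$ that contains every singleton and is closed under taking subsets.
Its members are called \emph{patterns}, and $k$ denotes the size of a largest pattern.

\begin{definition}
A matrix $M\in\bR^{n\times n}$ \emph{recovers} $\cF$ if there is $b\in\bR^n$ such that
\[
\operatorname{supp}\big(\ReLU(M\one_S+b)\big)=S
\qquad\forall\,S\in\cF.
\]
Let $d(\cF)$ be the least $d$ for which $W^\top W$ recovers $\cF$ for some $W\in\bR^{d\times n}$.
Let $d'(\cF)$ be the least rank of any matrix that recovers $\cF$.
\end{definition}

The quantity $d'(\cF)\leq d(\cF)$ is the optimal width when the encoder and decoder are untied.
We impose no margin, no normalization of the columns, and no bound on the weights.
When $\cF$ consists of all sets of size at most $k$, the definition of $d(\cF)$ gives the worst-case support model of~\cite{IJKM}.

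We write $\cF^+$ for the family of sets obtained by adding at most one feature to a pattern of $\cF$.
Recovering $\cF^+$ means recovering $\cF$ while tolerating one stray feature.

\subsection{Related work}

Tegum products were observed in trained toy models in~\cite{Elhage}, where correlated features tended to occupy different factors and anticorrelated features tended to share one.
Block structure also arises when one optimizes certain spectral measures of capacity~\cite{Scherlis,Ivanov}, and the effect of correlations on learned feature geometry is investigated in~\cite{Prieto}.
See~\cite{Survey} for a survey.
Our theorems show that the arrangement seen in~\cite{Elhage} is nearly optimal for worst-case recovery, though they say nothing about training.

The closest earlier bounds are those of~\cite{GKP}.
For the family of all sets of size at most $k\leq cn^{1/3}$, they place the width between $ck^2\log(n/k)/\log k$ and $Ck^2\log n$.
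For that one family, their logarithms are sharper than ours.
Their lower bound combines Alon's rank bound~\cite{Alon} with Tur\'an's theorem, and our Lemma~\ref{lem:level} is a multiscale version of this combination.
The link between incoherence and sup-norm recovery also appears in~\cite{NNW}, and it goes back to the study of widths of octahedra (see~\cite{Pinkus}).
Structured supports have been studied in model-based compressed sensing~\cite{Baraniuk}, which uses iterative decoders, and in group testing~\cite{GLS}, where $O(k\log N)$ tests suffice for $N$ candidate sets.
We know of no earlier result that determines the width of a one-step readout for general families.

\section{Worst-Case Recovery of a Family}\label{sec:main}

We start with the recovery criterion of~\cite{IJKM}, whose proof carries over to any family.
Write $t_+:=\max\{t,0\}$ and $t_-:=\max\{-t,0\}$.

\begin{lemma}\label{lem:char}
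A matrix $M$ recovers $\cF$ if and only if $P_i+N_i<M_{ii}$ for every $i\in[n]$, where
\[
P_i:=\max_{S\in\cF}\sum_{j\in S\setminus\{i\}}(M_{ij})_+,
\qquad
N_i:=\max_{\substack{S\in\cF\\ i\in S}}\sum_{j\in S\setminus\{i\}}(M_{ij})_-.
\]
\end{lemma}

\begin{proof}
Since $\cF$ is closed under subsets, the maximum of $(M\one_S)_i$ over patterns that avoid $i$ is $P_i$, and the minimum over patterns that contain $i$ is $M_{ii}-N_i$.
Hence $b_i$ works precisely when $P_i\leq-b_i<M_{ii}-N_i$.
\end{proof}

In particular, a recovering matrix has positive diagonal and satisfies
\begin{equation}\label{eq:dom}
\sum_{j\in S\setminus\{i\}}|M_{ij}|<M_{ii}
\qquad\text{whenever }i\in S\in\cF.
\end{equation}
Strictly diagonally dominant matrices are invertible, so $d'(\cF)\geq k$.
Also, every off-diagonal Gram entry of an ETF with $n\geq2d$ has modulus at least $1/\sqrt{2d}$.
By~\eqref{eq:dom}, such a dictionary needs $d>(k-1)^2/2$, however simple the family may be.

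Notice that $P_i$ involves all patterns, while $N_i$ involves only those that contain $i$.
The parameter $\kappa$ below measures this asymmetry.

\begin{definition}
For $A\subseteq[n]$, let $r(A)$ be the size of a largest pattern contained in $A$.
Let $r_i(A)$ be the size of a largest pattern $S$ with $i\in S\subseteq A\cup\{i\}$.
Define $\tau=\tau(\cF)$ by~\eqref{eq:tau}, and put
\[
\rho:=\max_{\emptyset\neq B\subseteq[n]}\ \min_{\emptyset\neq A\subseteq B}\ r(A)^2\,\frac{|B|}{|A|},
\qquad
\kappa:=\max_{i\in[n]}\ \max_{A\subseteq[n]}\ \frac{r(A)}{r_i(A)}.
\]
\end{definition}

We always have $k\leq\tau\leq\min\{n,k^2\}$ and $\kappa\geq1$.
The parameter $\rho$ is a dual form of $\tau$, as the greedy set cover argument~\cite{Chvatal} shows.

\begin{lemma}\label{lem:greedy}
It holds that $\rho\leq\tau\leq\rho\log(en)$.
The same is true if $r(A)^2$ is replaced in both definitions by any nonnegative cost that is monotone under inclusion.
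\end{lemma}

\begin{proof}
Intersecting an optimal partition with $B$ gives a partition of $B$ of cost at most $\tau$.
One of its nonempty parts $A$ has cost at most $\tau|A|/|B|$, and so $\rho\leq\tau$.

For the other inequality, start with $B_1:=[n]$.
While $B_t$ is nonempty, select a nonempty $A_t\subseteq B_t$ of cost at most $\rho|A_t|/|B_t|$, and put $B_{t+1}:=B_t\setminus A_t$.
The total cost is at most $\rho\sum_t|A_t|/|B_t|\leq\rho\sum_{j=1}^n1/j$.
\end{proof}

Next, we check that $\kappa$ is small in a wide range of settings.

\begin{lemma}\label{lem:kappa}
Let $\cF$ be any family.
\begin{itemize}
\item[(a)] The family $\cF^+$ has $\kappa=1$, and $\tau(\cF)\leq\tau(\cF^+)\leq4\tau(\cF)$.
\item[(b)] For each $s\geq2$, the family of unions of $s$ patterns of $\cF$ has $\kappa\leq2$.
\item[(c)] If $\cF$ consists of the independent sets of a matroid, then $\kappa=1$.
\end{itemize}
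\end{lemma}

\begin{proof}
To bound $\kappa$ by $K$, it suffices to find, for each pattern $S$ and each $i\notin S$, a pattern in $S\cup\{i\}$ that contains $i$ and has size at least $|S|/K$.
For (a), delete the stray feature of $S$, if there is one, and add $i$.
The claim about $\tau$ holds because passing to $\cF^+$ raises each $r(A)$ by at most $1$.
For (b), write $S$ as a disjoint union of $s$ patterns of $\cF$, and replace the smallest with $\{i\}$.
For (c), extend $\{i\}$ to a maximal independent subset of $S\cup\{i\}$.
\end{proof}

We can now state our main result.

\begin{theorem}\label{thm:main}
Every family $\cF$ satisfies the following.
\begin{itemize}
\item[(a)] $d(\cF)\leq C\tau\log n$. This is achieved by a tegum product with nonnegative unit-norm columns and $b=-\frac12\one$.
\item[(b)] $\displaystyle d'(\cF)\geq\frac{\rho}{32\,\kappa^2\log(ek)}$. For recovering matrices with nonnegative entries, the rank obeys this bound without the factor $\kappa^2$.
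\item[(c)] $d(\cF)\geq\frac1{24}\,\rho^{3/4}$.
\end{itemize}
\end{theorem}

Together with Lemmas~\ref{lem:greedy} and~\ref{lem:kappa}, this determines the width up to logarithms.

\begin{cor}\label{cor:main}
For every family $\cF$,
\[
\frac{c\,\tau(\cF)}{\log^2n}\,\leq\, d'(\cF^+)\,\leq\, d(\cF^+)\,\leq\, C\,\tau(\cF)\log n.
\]
If $\kappa\leq2$, then the same bounds hold for $d'(\cF)$ and $d(\cF)$.
\end{cor}

\begin{rem}
Here are some values of $\tau$.
For all sets of size at most $k$, we have $\tau=\min\{n,k^2\}$.
For the cliques of a graph, a proper coloring is a partition in which each part costs $1$.
Hence $\tau$ is at most the chromatic number, and $\tau=k$ if the graph is perfect.
For matchings in the complete graph on $m$ vertices, a partition into stars gives $\tau\leq m$.
For forests, which form a matroid, every edge set satisfies $|A|\leq\binom{r(A)+1}{2}\leq r(A)^2$, and so $\rho=\tau=\binom m2$.
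This justifies the example in the introduction.
\end{rem}

Our second theorem shows that neither the power of $\kappa$ in Theorem~\ref{thm:main}(b) nor the exponent in Theorem~\ref{thm:main}(c) can be improved.

\begin{theorem}\label{thm:sharp}
Let $q$ be a sufficiently large prime power.
\begin{itemize}
\item[(a)] For each $s\in[1,\sqrt q]$, there is a family on $n=(q+1)(q^3+1)$ features with
\[
d(\cF)\leq q^3,
\qquad
\frac{s}{32}\leq\kappa\leq32s,
\qquad
\rho\geq\frac{s^2q^3}{1024}.
\]
Thus $d(\cF)\leq C\rho/\kappa^2$, and for $s=\sqrt q$, also $d(\cF)\leq C\rho^{3/4}$.
\item[(b)] There is a family on $q^3$ features with $d'(\cF)\leq Cq^{5/3}\log q$ and $d(\cF)\geq cq^2/\sqrt{\log q}$.
\end{itemize}
\end{theorem}

For $s=\sqrt q$, the family in (a) has $d(\cF)\leq n^{3/4}$, while $d(\cF^+)\geq cn/\log n$ by Theorem~\ref{thm:main}(b).
A single stray feature can therefore eliminate almost all superposition.
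Part (b) shows that tying the weights, which costs only logarithms when $\kappa$ is bounded, can cost a power in general.
We have not found the analog of the exponent $\frac34$ for untied weights; since $d'(\cF)\geq k\geq\sqrt\tau$, it lies between $\frac12$ and $\frac34$.

Our third theorem interpolates between linear and quadratic width as the number of patterns grows.

\begin{theorem}\label{thm:count}
Fix $2\leq k\leq n$ and $N\geq2$, and put $\Lambda:=\min\{n,k^2,k\log N\}$.
\begin{itemize}
\item[(a)] If $\cF$ has at most $N$ maximal patterns, each of size at most $k$, then $d(\cF)\leq C\Lambda\log n$.
\item[(b)] If $\cF$ consists of the singletons and all subsets of $N$ independent uniformly random $k$-sets, then $d'(\cF)\geq c\Lambda/\log^2n$ with probability at least $1-e^{-n}$.
\end{itemize}
\end{theorem}

For example, suppose there are $T\geq2$ topics, each involving $m$ features, with arbitrary overlaps, and that each input draws on at most $s$ topics.
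Then $O(ms^2\log T\log n)$ neurons suffice, whereas sparsity alone suggests $m^2s^2$.

Finally, we pass from supports to values.
Let $K\subseteq\bR^n$ be a convex body that is \emph{unconditional}, meaning invariant under sign changes of the coordinates.
Let $d_\varepsilon(K)$ be the least $d$ for which there are $W\in\bR^{d\times n}$ and an arbitrary map $\Psi\colon\bR^d\to\bR^n$ with $\|\Psi(Wx)-x\|_\infty\leq\varepsilon$ for all $x\in K$.
Equivalently, this is the least $d$ for which the $d$th Gelfand width of $K$ in $\ell_\infty^n$ is at most $\varepsilon$.
Put
\[
r_K(A):=\max_{x\in K}\sum_{j\in A}|x_j|,
\qquad
\tau_\varepsilon(K):=\min_{\mathcal P}\sum_{A\in\mathcal P}\min\bigg\{|A|,\frac{r_K(A)^2}{\varepsilon^2}\bigg\},
\]
where $\mathcal P$ ranges over the partitions of $V_\varepsilon:=\{j:r_K(\{j\})>\varepsilon\}$.

\begin{theorem}\label{thm:widths}
For every unconditional convex body $K\subseteq\bR^n$ and every $\varepsilon>0$,
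\[
\frac{c\,\tau_{2\varepsilon}(K)}{\log^2n}\,\leq\, d_\varepsilon(K)\,\leq\, C\,\tau_\varepsilon(K)\log n.
\]
The upper bound is achieved by a tegum product $W$ with the linear decoder $\Psi=W^\top$.
\end{theorem}

Consider the convex hull $K$ of the vectors in $[-1,1]^n$ that are supported on patterns of $\cF$.
Then $r_K=r$, and so $\tau\leq\tau_\varepsilon(K)\leq\tau/\varepsilon^2$ for $\varepsilon<1$.
A linear decoder is accurate on these vectors exactly when it is accurate on $K$.
At any fixed accuracy $\varepsilon<\frac12$, the linear accessibility model of~\cite{GKP} therefore has width $\tau$ up to logarithms for every family, regardless of $\kappa$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

We use two standard inequalities.
First, a sum $Z$ of independent Bernoulli variables satisfies the Chernoff bound
\begin{equation}\label{eq:chernoff}
\bP\{Z\geq u\}\leq2^{-u}\qquad\text{for }u\geq6\,\bE Z.
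\end{equation}
Second, the trace of a square matrix is bounded by the sum of its singular values, and so Cauchy--Schwarz gives the following form of the Welch bound:
\begin{equation}\label{eq:welch}
(\operatorname{tr}M)^2\leq\rank(M)\cdot\|M\|_F^2.
\end{equation}

For the upper bound, we recall a well-known construction of incoherent vectors.

\begin{lemma}\label{lem:incoherent}
For each $\mu\in(0,1]$ and $m\geq1$, there are $m$ nonnegative unit vectors in dimension at most $C\mu^{-2}\log(2m)$ whose pairwise inner products lie in $[0,\mu]$.
\end{lemma}

\begin{proof}
Use $\ell:=\lceil2\mu^{-1}\log_2(2m)\rceil$ blocks of $\lceil6/\mu\rceil$ coordinates each.
Every vector takes the value $\ell^{-1/2}$ at one uniformly random coordinate of each block and vanishes elsewhere.
By~\eqref{eq:chernoff}, two given vectors agree in at least $\mu\ell$ blocks with probability at most $(2m)^{-2}$.
A union bound over pairs completes the proof.
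\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take an optimal partition in~\eqref{eq:tau}.
Apply Lemma~\ref{lem:incoherent} to each part $A$ with $\mu=1/(4r(A))$, and let $W$ be the tegum product.
It has at most $C\tau\log n$ rows.
For a pattern $S$ and a feature $i\in A$,
\[
(W^\top W\one_S)_i-(\one_S)_i=\sum_{j\in(S\cap A)\setminus\{i\}}\ip{w_i}{w_j}\in[0,\tfrac14].
\]
Hence the bias $-\frac12\one$ recovers $S$.
\end{proof}

For (b), we show that a low-rank matrix with unit diagonal has a row with a large level set.
No bound on the entries is assumed.

\begin{lemma}\label{lem:level}
Let $M\in\bR^{m\times m}$ have unit diagonal, and let $1\leq\beta\leq m$.
Suppose
\[
\big|\{j\neq i:|M_{ij}|\geq t\}\big|\leq\frac{m}{\beta t^2}
\qquad\forall\,i\in[m],\ t\in(0,1].
\]
Then $\displaystyle\rank(M)\geq\frac{\beta}{4(3+\log\beta)}$.
\end{lemma}

\begin{proof}
For every $i$,
\[
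\sum_{j\neq i}\min\{M_{ij}^2,1\}
\leq\int_0^12t\min\Big\{m,\frac{m}{\beta t^2}\Big\}\,dt
=\frac m\beta(1+\log\beta).
\]
Select each index independently with probability $\theta:=\beta/(2m)$.
Let $I$ consist of the selected indices $i$ such that $|M_{ij}|<1$ for every selected $j\neq i$.
The hypothesis at $t=1$ gives
\[
\bE|I|\geq m\theta\Big(1-\frac{\theta m}{\beta}\Big)=\frac\beta4.
\]
All off-diagonal entries of the principal submatrix $M_I$ have modulus less than $1$, and so
\[
\bE\|M_I\|_F^2\leq\theta m+\theta^2m\cdot\frac m\beta(1+\log\beta)=\frac\beta4(3+\log\beta).
\]
By~\eqref{eq:welch}, we have $|I|^2\leq\rank(M)\|M_I\|_F^2$.
Take expectations and use $(\bE|I|)^2\leq\bE|I|^2$.
\end{proof}

\begin{prop}\label{prop:link}
Suppose $M$ recovers $\cF$.
Let $B\subseteq[n]$ be nonempty, and let $\gamma>0$ satisfy
\[
r_i(A)^2\geq\gamma\,\frac{|A|}{|B|}\qquad\forall\,i\in B,\ A\subseteq B.
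\]
Then $\rank(M)\geq\gamma/(32\log(ek))$.
If $M$ has nonnegative entries, then $r_i$ may be replaced by $r$ in the hypothesis.
\end{prop}

\begin{proof}
Taking $A=\{i\}$ and $A=B$ shows that $\gamma\leq\min\{|B|,k^2\}$.
We may assume $\gamma\geq4$, since $\rank(M)\geq1$.
After scaling the rows, we may also assume that $M$ has unit diagonal.

Fix $i\in B$ and $t\in(0,1]$, and put $A:=\{j\in B\setminus\{i\}:|M_{ij}|\geq t\}$.
By~\eqref{eq:dom}, we have $(r_i(A)-1)t<1$, and so $r_i(A)\leq2/t$.
If $M$ is nonnegative, then $r(A)t\leq P_i<1$, so the same bound holds for $r(A)$.
In either case, the hypothesis gives $|A|\leq4|B|/(\gamma t^2)$.
Lemma~\ref{lem:level} now applies to $M_B$ with $\beta=\gamma/4$, and
\[
\rank(M)\geq\frac{\gamma}{16(3+\log(k^2/4))}\geq\frac{\gamma}{32\log(ek)}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $B$ attain the maximum in the definition of $\rho$.
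Since $r_i\geq r/\kappa$, Proposition~\ref{prop:link} applies with $\gamma=\rho/\kappa^2$.
In the nonnegative case, it applies with $\gamma=\rho$.
\end{proof}

For (c), we can only use the positive entries of the Gram matrix, so we must show that they cannot be too small or too rare.
For ETFs, the balance of signs is analyzed in~\cite{IJKM}.
The next lemma applies to every dictionary.
It rests on the positivity of odd moments, a familiar tool from the theory of spherical codes~\cite{DGS}.

\begin{lemma}\label{lem:onesided}
Let $u$ and $v$ be independent and identically distributed unit vectors in $\bR^d$, and put $g:=\ip uv$.
Then
\[
\bE[g_+]\cdot\bE[g_+^3]\geq\frac1{4d^2}.
\]
\end{lemma}

\begin{proof}
For each $p\geq1$, we have $\bE[g^p]=\|\bE[u^{\otimes p}]\|^2\geq0$.
For $p\in\{1,3\}$, it follows that $\bE|g|^p=2\bE[g_+^p]-\bE[g^p]\leq2\bE[g_+^p]$.
Applying~\eqref{eq:welch} to $\bE[uu^\top]$ gives $\bE[g^2]\geq1/d$.
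Finally, $(\bE[g^2])^2\leq\bE|g|\cdot\bE|g|^3$ by Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:tail}
Suppose $W^\top W$ recovers $\cF$, and let $B\subseteq[n]$ be nonempty.
Let $g$ be the cosine of the angle between $w_i$ and $w_j$, where $i$ and $j$ are independent and uniform in $B$.
Then for every $t\in(0,1]$,
\[
\bP\{g\geq t\}\leq2\max\bigg\{\frac{|A|}{|B|}:A\subseteq B,\ r(A)\leq\frac2t\bigg\}.
\]
\end{lemma}

\begin{proof}
The columns are nonzero by Lemma~\ref{lem:char}, so $g$ is well defined.
For $i\in B$, put
\[
A_i:=\big\{j\in B:\|w_j\|\geq\|w_i\|,\ \ip{w_i}{w_j}\geq t\|w_i\|\|w_j\|\big\}.
\]
Every pattern $S\subseteq A_i$ satisfies $(|S|-1)t\|w_i\|^2\leq P_i<\|w_i\|^2$, and so $r(A_i)\leq2/t$.
If $g\geq t$, then $j\in A_i$ or $i\in A_j$.
The result follows from a union bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Suppose $W\in\bR^{d\times n}$ is such that $W^\top W$ recovers $\cF$, and let $B$ attain the maximum in the definition of $\rho$.
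Then $|A|/|B|\leq r(A)^2/\rho$ for all $A\subseteq B$, so Lemma~\ref{lem:tail} gives $\bP\{g\geq t\}\leq8/(\rho t^2)$.
Integrating,
\[
\bE[g_+]\leq\int_0^\infty\min\Big\{1,\frac8{\rho t^2}\Big\}\,dt=2\sqrt{\frac8\rho},
\qquad
\bE[g_+^3]\leq\int_0^13t^2\cdot\frac8{\rho t^2}\,dt=\frac{24}\rho.
\]
Lemma~\ref{lem:onesided} then gives $d^2\geq\rho^{3/2}/(192\sqrt8)\geq\rho^{3/2}/24^2$.
\end{proof}

\begin{rem}
A good partition can be read off from a given network without any knowledge of $\cF$.
Suppose $M$ recovers $\cF$ and has rank $d$ and unit diagonal, and take $\beta=Cd\log(2d)$.
By Lemma~\ref{lem:level}, every set $B$ with $|B|\geq\beta$ contains a level set $A$ of some row, at some level $t\leq1$, with $t^{-2}<\beta|A|/|B|$.
As above, $r(A)\leq2\kappa/t$.
Remove such sets until fewer than $\beta$ features remain, and finish with singletons.
This takes polynomial time and yields a partition of cost $O(\kappa^2d\log(2d)\log n)$.
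\end{rem}

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:pfsharp}

For (a), we need a dictionary whose positive inner products are far below the Welch bound.
We use the following classical fact (see~\cite{PT}).
For every prime power $q$, there is a generalized quadrangle of order $(q,q^2)$.
Its collinearity graph has $n=(q+1)(q^3+1)$ vertices and is regular of degree $D=q(q^2+1)$, and its adjacency matrix $\Gamma$ has eigenvalues $q-1$ and $-q^2-1$ on $\one^\perp$.
The vectors we obtain from it form the spherical code of Cameron, Goethals, and Seidel~\cite{CGS}.
Below, $J$ denotes the all-ones matrix.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Let $\cF$ consist of the vertex sets $S$ such that
\begin{itemize}
\item[(i)] $|S|\leq q^2/2$,
\item[(ii)] every vertex of $S$ has fewer than $q/2$ neighbors in $S$, and
\item[(iii)] every vertex of the graph has at most $sq$ neighbors in $S$.
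\end{itemize}
These conditions hold for singletons and pass to subsets, so $\cF$ is a family.

\medskip\noindent
\textbf{Step I: The dictionary.}
Put
\[
G:=I-\frac1q\Gamma+\frac1{q^2}(J-I-\Gamma).
\]
Since $n-1-D=q^4$, we have $G\one=0$.
An eigenvector of $\Gamma$ in $\one^\perp$ with eigenvalue $\lambda$ is an eigenvector of $G$ with eigenvalue $(q+1)(q-1-\lambda)/q^2$, which is either $0$ or $(q+1)^2/q$.
Thus $G$ is positive semidefinite, and its trace shows that its rank is $nq/(q+1)^2=q(q^2-q+1)\leq q^3$.
For $M=G$, conditions (i) and (ii) give $P_i\leq\frac12$ and $N_i<\frac12$.
By Lemma~\ref{lem:char}, $d(\cF)\leq q^3$.

\medskip\noindent
\textbf{Step II: The bound on $\rho$.}
We claim that every nonempty vertex set $A$ satisfies
\begin{equation}\label{eq:gq}
r(A)\geq\frac s{32}\sqrt{\frac{|A|}{q}}.
\end{equation}
Form $R\subseteq A$ by keeping each vertex independently with probability $\theta:=s/(16\sqrt{q|A|})\leq\frac1{16}$.
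The expected size of $R$ is $\theta|A|\leq\sqrt n/16\leq q^2/12$.
The expected number of neighbors in $R$ of any given vertex is at most $\theta\min\{|A|,D\}\leq\theta\sqrt{|A|D}\leq sq/8$.
By~\eqref{eq:chernoff}, $R$ satisfies (i) and (iii) except with probability at most $(n+1)2^{-q}$.

Since $D/n\leq1/q$, the eigenvalues of $\Gamma$ give $\one_A^\top\Gamma\one_A\leq|A|^2/q+q|A|$.
The expected sum of the degrees in the subgraph induced by $R$ is therefore at most
\[
\theta|A|\Big(\frac{\theta|A|}q+\theta q\Big)\leq\theta|A|\cdot\frac q6.
\]
Delete from $R$ every vertex with at least $q/2$ neighbors in $R$.
On average, this removes at most $\theta|A|/3$ vertices, and what remains satisfies (ii).
Hence
\[
r(A)\geq\tfrac23\theta|A|-n(n+1)2^{-q}\geq\tfrac12\theta|A|,
\]
where the last step holds for large $q$ because $\theta|A|\geq1/(16\sqrt q)$.
This is~\eqref{eq:gq}.
Taking $B=[n]$ then gives $\rho\geq s^2n/(1024q)\geq s^2q^3/1024$.

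\medskip\noindent
\textbf{Step III: The bounds on $\kappa$.}
If $A$ is the neighborhood of a vertex $i$, then $r(A)\geq sq/32$ by~\eqref{eq:gq}, while $r_i(A)\leq q$ by (ii).
Thus $\kappa\geq s/32$.

For the upper bound, take a pattern $S$ and a vertex $i\notin S$.
If $|S|<q/2$, then $S\cup\{i\}$ is a pattern.
Otherwise, form $R\subseteq S$ by keeping each vertex independently with probability $1/(16s)$.
By (iii) and~\eqref{eq:chernoff}, every vertex has fewer than $3q/8$ neighbors in $R$, except with probability at most $n2^{-3q/8}$.
The mean of $|R|$ is at least $\sqrt q/32$, so by Chebyshev's inequality, $|R|$ is within a factor of $2$ of its mean with probability $1-O(q^{-1/2})$.
For large $q$, both events can occur together, and then $R\cup\{i\}$ is a pattern of size at least $|S|/(32s)$.
Thus $\kappa\leq32s$.
\end{proof}

For (b), we start with the polynomial codes of Kautz and Singleton~\cite{KS} and use untied weights to make all of the interference negative.

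\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
The features are the $n=q^3$ polynomials over $\mathbb F_q$ of degree at most $2$.
Fix a set $Y\subseteq\mathbb F_q$ of size $\ell:=\lceil q^{2/3}\rceil$, and let $H_{ij}$ be the number of points of $Y$ at which the polynomials $i$ and $j$ agree.
Then $H_{ii}=\ell$, and $H_{ij}\leq2$ for $i\neq j$.
Let $\cF$ consist of the sets $S$ such that
\[
\sum_{j\in S\setminus\{i\}}H_{ij}<\ell\qquad\forall\,i\in S.
\]
We have $H=q^2\sum_{y\in Y}\Pi_y$, where $\Pi_y$ is the orthogonal projection onto the $q$-dimensional space of functions that depend only on a polynomial's value at $y$.
In particular, $\rank(H)\leq\ell q$.
The values of a random polynomial at two distinct points are independent, so the projections $\Pi_y-J/n$ are mutually orthogonal.
It follows that
\begin{equation}\label{eq:H}
H\preceq\frac\ell qJ+q^2I.
\end{equation}

To bound $d'(\cF)$, take vectors $u_1,\ldots,u_n$ from Lemma~\ref{lem:incoherent} with $\mu=\frac12$, and put
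\[
M_{ij}:=\frac{H_{ij}}{\ell}\big(2\ip{u_i}{u_j}-1\big).
\]
Rank is submultiplicative under entrywise products, so $\rank(M)\leq C\ell q\log n$.
The diagonal entries equal $1$, and $-H_{ij}/\ell\leq M_{ij}\leq0$ for $i\neq j$.
Hence $P_i=0$ and $N_i<1$, which gives $d'(\cF)\leq Cq^{5/3}\log q$.

To bound $d(\cF)$, fix a nonempty set $A$, and put $\delta:=|A|^{-1}\sum_{i,j\in A,\,i\neq j}H_{ij}$.
If $|A|\leq q^2$, then $\delta\leq2|A|\leq2\ell|A|^{2/3}$.
If $|A|>q^2$, then~\eqref{eq:H} gives $\delta\leq\ell|A|/q+q^2\leq2\ell|A|^{2/3}$ as well.
Form $R\subseteq A$ by keeping each feature independently with probability $\theta:=\frac14|A|^{-2/3}$, and then delete every $i\in R$ with $\sum_{j\in R\setminus\{i\}}H_{ij}\geq\ell$.
The result is a pattern, and the expected number of deletions is at most $\theta^2|A|\delta/\ell\leq\theta|A|/2$.
Therefore
\[
r(A)\geq\tfrac18|A|^{1/3}.
\]
Now suppose $W\in\bR^{d\times n}$ is such that $W^\top W$ recovers $\cF$.
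Lemma~\ref{lem:tail} with $B=[n]$ gives $\bP\{g\geq t\}\leq\min\{1,C/(qt)^3\}$ for $t\in(0,1]$.
Integrating, $\bE[g_+]\leq C/q$ and $\bE[g_+^3]\leq C(\log q)/q^3$.
Lemma~\ref{lem:onesided} then gives $d\geq cq^2/\sqrt{\log q}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:count}}

The upper bound comes from a random partition, and the lower bound comes from Proposition~\ref{prop:link}.

\begin{proof}[Proof of Theorem~\ref{thm:count}(a)]
Put $h:=\log_2(2N)$.
By Theorem~\ref{thm:main}(a) and the bound $\tau\leq\min\{n,k^2\}$, it suffices to show that $\tau\leq Ckh$ when $h\leq k$.
Assign each feature independently and uniformly to one of $\lceil k/h\rceil\leq2k/h$ groups, and fix a group $A$.
Each maximal pattern meets $A$ in at most $h$ features on average.
By~\eqref{eq:chernoff} and a union bound,
\[
\bP\{r(A)\geq u\}\leq N2^{-u}\leq2^{-u/2}\qquad\text{for }u\geq6h.
\]
Thus $\bE[r(A)^2]\leq Ch^2$, and the expected cost of the partition is at most $Ckh$.
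\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}(b)]
If $N\leq n^6$, then the claim follows from $d'(\cF)\geq k$.
Otherwise, put
\[
h:=\min\{k,\lfloor\log_nN\rfloor-4\}\geq\min\{k,\tfrac16\log_nN\}.
\]
We will show that with the required probability, every $i\in[n]$ and $A\subseteq[n]$ satisfy
\begin{equation}\label{eq:random}
r_i(A)\geq\min\{|A|,h\}
\qquad\text{and}\qquad
r_i(A)\geq\frac{k|A|}{2n}.
\end{equation}
Fix $i$ and $A$, put $A':=A\cup\{i\}$, and let $S$ be one uniformly random $k$-set.

For the first inequality, choose $T\subseteq A'$ of size $\min\{|A'|,h\}$ with $i\in T$.
Then $T\subseteq S$ with probability at least $n^{-h}\geq n^4/N$.

For the second, the event $i\in S$ has probability at least $1/n$.
Conditioned on it, $|S\cap A'|$ is at most $n$ and has mean
\[
1+\frac{(k-1)(|A'|-1)}{n-1}
=\frac{k|A'|}{n}+\frac{(n-k)(n-|A'|)}{n(n-1)}
\geq\max\Big\{1,\frac{k|A|}n\Big\}.
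\]
It therefore reaches half of this mean with conditional probability at least $1/(2n)$.
Overall, $S$ witnesses the second inequality with probability at least $1/(2n^2)\geq n^4/(2N)$.

With $N$ independent sets, each inequality in~\eqref{eq:random} thus fails with probability at most $e^{-n^4/2}$.
By a union bound, they all hold except with probability at most $2n\,2^ne^{-n^4/2}\leq e^{-n}$.
In that event,
\[
r_i(A)^2\geq\min\Big\{|A|^2,\frac{hk|A|}{2n}\Big\}\geq\min\Big\{n,\frac{hk}2\Big\}\cdot\frac{|A|}n.
\]
Proposition~\ref{prop:link} with $B=[n]$ now gives $d'(\cF)\geq c\min\{n,hk\}/\log n\geq c\Lambda/\log^2n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:widths}}

The only additional ingredient is the classical observation that, for errors measured in the sup norm, the Hahn--Banach theorem replaces an arbitrary decoder with a linear one (see~\cite{Pinkus}).

\begin{proof}[Proof of Theorem~\ref{thm:widths}]
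For the upper bound, assign the zero vector to each feature outside $V_\varepsilon$; the error in such a coordinate is at most $\varepsilon$.
Take an optimal partition of $V_\varepsilon$.
On a part with $|A|\leq r_K(A)^2/\varepsilon^2$, use an orthonormal basis, which incurs no error.
On any other part, use Lemma~\ref{lem:incoherent} with $\mu=\varepsilon/r_K(A)<1$.
For the tegum product $W$, each $i$ in such a part satisfies
\[
|(W^\top Wx-x)_i|\leq\mu\sum_{j\in A}|x_j|\leq\varepsilon\qquad\forall\,x\in K.
\]
The number of rows is at most $C\tau_\varepsilon(K)\log n$.

For the lower bound, we may assume that $V_{2\varepsilon}$ is nonempty.
Suppose $W\in\bR^{d\times n}$ and $\Psi$ achieve error $\varepsilon$.
If $x\in K\cap\ker W$, then $x$ and $-x$ are both within $\varepsilon$ of $\Psi(0)$, and so $\|x\|_\infty\leq\varepsilon$.
In the norm whose unit ball is $K$, the functional $x\mapsto x_i$ on $\ker W$ thus has norm at most $\varepsilon$.
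Extend it with the same norm to a functional $\ip{y_i}{\cdot}$ on $\bR^n$.
Then $e_i-y_i$ lies in the row space of $W$, and since $K$ is unconditional,
\[
\sum_{j=1}^n|y_{ij}||x_j|\leq\varepsilon\qquad\forall\,x\in K.
\]
In particular, $|y_{ii}|<\frac12$ for every $i\in V_{2\varepsilon}$.
Let $M$ be the matrix indexed by $V_{2\varepsilon}$ whose $i$th row is the restriction of $(e_i-y_i)/(1-y_{ii})$.
It has unit diagonal and rank at most $d$, and
\begin{equation}\label{eq:rows}
\sum_{j\in V_{2\varepsilon}\setminus\{i\}}|M_{ij}||x_j|\leq2\varepsilon\qquad\forall\,i\in V_{2\varepsilon},\ x\in K.
\end{equation}

Write $\omega(A):=\min\{|A|,r_K(A)^2/(2\varepsilon)^2\}$ for the cost of a set $A\subseteq V_{2\varepsilon}$.
Fix a nonempty $B\subseteq V_{2\varepsilon}$, and put
\[
\beta:=\min_{\emptyset\neq A\subseteq B}\omega(A)\,\frac{|B|}{|A|}.
\]
The cost is monotone and equals $1$ on singletons, so $1\leq\beta\leq|B|$.
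For $i\in B$ and $t\in(0,1]$, consider the level set $A:=\{j\in B\setminus\{i\}:|M_{ij}|\geq t\}$.
By~\eqref{eq:rows}, we have $r_K(A)\leq2\varepsilon/t$.
Hence $\omega(A)\leq1/t^2$, and so $|A|\leq|B|/(\beta t^2)$.
Lemma~\ref{lem:level} applied to $M_B$ gives $\beta\leq4d(3+\log n)$.
Since $B$ was arbitrary, Lemma~\ref{lem:greedy} with the cost $\omega$ on the ground set $V_{2\varepsilon}$ yields
\[
\tau_{2\varepsilon}(K)\leq4d(3+\log n)\log(en)\leq Cd\log^2n.
\qedhere
\]
\end{proof}

\begin{thebibliography}{BCDH10}

\bibitem[Alo03]{Alon}
N.~Alon, \emph{Problems and results in extremal combinatorics---I}, Discrete Math. \textbf{273} (2003), 31--53.

\bibitem[BCDH10]{Baraniuk}
R.~G. Baraniuk, V.~Cevher, M.~F. Duarte, and C.~Hegde, \emph{Model-based compressive sensing}, IEEE Trans. Inform. Theory \textbf{56} (2010), 1982--2001.

\bibitem[CGS78]{CGS}
P.~J. Cameron, J.-M. Goethals, and J.~J. Seidel, \emph{Strongly regular graphs having strongly regular subconstituents}, J. Algebra \textbf{55} (1978), 257--280.

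\bibitem[Chv79]{Chvatal}
V.~Chv\'atal, \emph{A greedy heuristic for the set-covering problem}, Math. Oper. Res. \textbf{4} (1979), 233--235.

\bibitem[DGS77]{DGS}
P.~Delsarte, J.-M. Goethals, and J.~J. Seidel, \emph{Spherical codes and designs}, Geom. Dedicata \textbf{6} (1977), 363--388.

\bibitem[E+22]{Elhage}
N.~Elhage et al., \emph{Toy models of superposition}, arXiv:2209.10652 (2022).

\bibitem[GKP26]{GKP}
N.~Garg, J.~Kleinberg, and K.~Peng, \emph{How many features can a language model store under the linear representation hypothesis?}, arXiv:2602.11246 (2026).

\bibitem[GLS22]{GLS}
M.~Gonen, M.~Langberg, and A.~Sprintson, \emph{Group testing on general set-systems}, IEEE International Symposium on Information Theory (2022).

\bibitem[I+26]{Ivanov}
G.~Ivanov, N.~Oozeer, S.~Raval, T.~Pejovic, S.~Upadhyay, and A.~Abdullah, \emph{Spectral superposition: A theory of feature geometry}, arXiv:2602.02224 (2026).

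\bibitem[IJKM26]{IJKM}
M.~I. Ivanitskiy, J.~Jasper, E.~J. King, and D.~G. Mixon, \emph{Towards a mathematical theory of superposition}, arXiv:2608.27540 (2026).

\bibitem[KS64]{KS}
W.~H. Kautz and R.~C. Singleton, \emph{Nonrandom binary superimposed codes}, IEEE Trans. Inform. Theory \textbf{10} (1964), 363--377.

\bibitem[NNW14]{NNW}
J.~Nelson, H.~L. Nguyen, and D.~P. Woodruff, \emph{On deterministic sketching and streaming for sparse recovery and norm estimation}, Linear Algebra Appl. \textbf{441} (2014), 152--167.

\bibitem[P+26]{Prieto}
L.~Prieto, E.~Stevinson, M.~Barsbey, T.~Birdal, and P.~A.~M. Mediano, \emph{From data statistics to feature geometry: How correlations shape superposition}, arXiv:2603.09972 (2026).

\bibitem[Pin85]{Pinkus}
A.~Pinkus, \emph{$n$-Widths in Approximation Theory}, Springer, 1985.

\bibitem[PT09]{PT}
S.~E. Payne and J.~A. Thas, \emph{Finite Generalized Quadrangles}, 2nd ed., European Mathematical Society, 2009.

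\bibitem[S+22]{Scherlis}
A.~Scherlis, K.~Sachan, A.~S. Jermyn, J.~Benton, and B.~Shlegeris, \emph{Polysemanticity and capacity in neural networks}, arXiv:2210.01892 (2022).

\bibitem[SLHH26]{Survey}
D.~Shi, X.~Li, A.~Han, and J.~M. Hern\'andez-Lobato, \emph{Feature superposition in neural networks: From theory to practice}, arXiv:2609.06862 (2026).

\bibitem[Wel74]{Welch}
L.~R. Welch, \emph{Lower bounds on the maximum cross correlation of signals}, IEEE Trans. Inform. Theory \textbf{20} (1974), 397--399.

\end{thebibliography}

\end{document}
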